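\documentclass[11pt]{article}
\usepackage[letterpaper,text={6.6in,9.3in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of the Leader Election Threshold\\
for a Limited ID Space and a Uniform Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a fair Leader Election, a rational agent can improve its chances by running
under extra $id$s, but it loses if one of them is already in use.
Bank, Sulamy and Waserman studied this trade-off when there are $L$ possible $id$s,
the number of agents is uniform on $\{t,\dots,L\}$ with $t\ge3$,
and a single cheater chooses its extra $id$s in advance.
Their main result is that equilibrium is decided by the deviation with one extra $id$,
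and holds exactly when $t$ reaches a threshold, which for large $L$ is roughly $L/5$.
We give a short, self-contained proof in the same model, based on a formula for the
value of one additional duplicate.
For every $L\ge3$, the proof places the threshold within $3$ of $\tau L$,
where $\tau=0.203\ldots$ solves $\ln(1/\tau)=2(1-\tau)$.
\end{abstract}

\section{Introduction}
\label{section_intro}

A rational agent follows a distributed algorithm only if it cannot profit by deviating.
If the size of the network is unknown, one available deviation is the
Sybil Attack \cite{sybil}, in which an agent takes part under several identities.
A small $id$ space discourages this attack,
because an invented $id$ may belong to a real agent.

Bank, Sulamy and Waserman \cite{bsw} asked how crowded an $id$ space of size $L$ must be
for this risk to deter cheating.
In their model the agents are given a lower bound $t\ge3$ on the size $n$ of the network,
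and regard $n$ as uniform on $\{t,\dots,L\}$.
A single cheater commits to its duplicates before the algorithm starts.
Their main result, on fair Leader Election, has three parts
\cite[Theorems 4.1 and 4.2, Lemma 4.3]{bsw}.
If some number of duplicates is profitable, then one duplicate is profitable.
Equilibrium holds exactly when $t$ is at least a minimal threshold $t_0$.
Finally, for large $L$, an agent cheats if $t\le0.2L$ and does not cheat if $t\ge0.21L$.

We derive all three parts by comparing $m$ duplicates with $m-1$ duplicates.
The difference in utility factors, and changes sign at most once as the network grows.
Beyond this, the proof needs only a two-line lemma on sign changes,
a binomial sum and the integral of $1/y$.
In the model of \cite{bsw}, and for all $3\le t\le L$, we obtain the following.

\begin{itemize}
\item \emph{Limited Duplications} (Theorem~\ref{thm_limited}).
If the first duplicate does not increase the expected utility in Leader Election,
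then no further duplicate increases it.

\item \emph{Linear Threshold} (Theorem~\ref{thm_linear}).
Leader Election is in equilibrium exactly when $t\ge t_0$.
The same argument covers the other application in \cite{bsw},
Knowledge Sharing in a ring (Theorem~\ref{thm_ks}).

\item \emph{Threshold bounds} (Theorem~\ref{thm_bounds} and Corollary~\ref{cor_bounds}).
For Leader Election, $|t_0-\tau L|<3$ with $\tau=0.203\ldots$\,.
The bounds $0.2L$ and $0.21L$ hold for every $L\ge730$.
\end{itemize}

\subsection{Related Work}

Abraham, Dolev and Halpern \cite{adh} introduced Leader Election protocols for rational
agents, and Afek et al.\ \cite{blocks} developed the Wake-Up and Knowledge Sharing
building blocks.
Duplication in networks of unknown size is studied in \cite{ars,amrs},
where the chance of an $id$ collision is disregarded.

The model and the three statements above are due to \cite{bsw},
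and we know of no later proof of these statements.
In \cite{bsw}, Limited Duplications is supported by a brief informal discussion of
growth rates in $m$ for a fixed network size.
That discussion does not treat the average over network sizes, which is where the
difficulty lies: a second duplicate helps in networks of size up to about $L/3$,
well above the threshold.
The proof of Theorem~\ref{thm_limited} supplies this step.

For Linear Threshold, \cite{bsw} uses an induction with several cases.
We keep its key observation, that the gain from one duplicate changes sign at
$(L-1)/2$, and dispense with the cases.
For the threshold bounds, \cite{bsw} estimates the honest and cheating utilities separately,
each from both sides, using integrals and sharp bounds on harmonic numbers \cite{chenqi}.
We also compare sums with integrals, but by working with the difference of the utilities
we need only one comparison in each direction.

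Lemma~\ref{lem_cross} is a standard fact about single-crossing functions,
of a kind that goes back at least to Karlin and Rubin \cite{kr};
see \cite{qs} for the role of such functions in economics.
We include its proof.

\section{Model}
\label{section_model}

We recall what is needed from the model of \cite{bsw}.
The integers $3\le t\le L$ are known to all agents.
There are $n$ agents, with distinct $id$s from $\{1,\dots,L\}$.
Each agent regards $n$ as uniform on $\{t,\dots,L\}$, and the $id$s of the others as
uniformly chosen from the $L-1$ values different from its own.
Throughout, $\E$ denotes expectation over $n$, and $x$ ranges over $\{t,\dots,L\}$.
An agent has utility $1$ if the algorithm succeeds with its preferred output,
and $0$ otherwise.

\subsection{Duplication}

A single cheater picks $m$ extra $id$s in advance, where $0\le m\le L-1$
and $m=0$ means honest play.
A collision with an existing $id$ makes the algorithm fail.
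When $n=x$, the probability of avoiding a collision is
\[
p_m(x)=\binom{L-x}{m}\Big/\binom{L-1}{m},
\]
which is non-increasing in $x$ and is zero for $x>L-m$.
Let $e_m(x)$ be the cheater's expected utility if there is no collision.
Its expected utility given $n=x$ is then
\[
w_m(x)=p_m(x)\,e_m(x).
\]

\subsection{Leader Election}

Every agent wants to be the leader, and all participating $id$s are equally likely to win.
The cheater holds $m+1$ of the $x+m$ participating $id$s, so $e_m(x)=\frac{m+1}{x+m}$.

\subsection{Knowledge Sharing}

The agents of a ring compute a common output with $k$ equally likely values.
The payoffs in \cite{bsw}, which model the ring algorithm of \cite{ars},
are $e_m(x)=1$ for $x\le m$, when the cheater controls the output,
and $e_m(x)=1/k$ for $x>m$.

\section{Solution Basis}
\label{section_basis}

Write $g_m=\E[w_m(n)]$.
In the notation of \cite{bsw}, $g_m=g(L,t,m)$ and $g_0=f(L,t)$.
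As in \cite[Equation 2]{bsw}, the deviations under consideration are duplications,
so the algorithm is \emph{in equilibrium} when
\[
g_m\le g_0\qquad\text{for all } 1\le m\le L-1.
\]
This holds at $t=L$, where $g_m=0$ for all $m\ge1$.
The \emph{minimal threshold} $t_0$ is the least $t\in\{3,\dots,L\}$ for which it holds.

\subsection{Enhancements}

Two properties, called enhancements in \cite{bsw}, shorten the search for $t_0$.
An algorithm satisfies \emph{Limited Duplications} with one duplicate if,
for all $3\le t\le L$, equilibrium is equivalent to $g_1\le g_0$.
It satisfies \emph{Linear Threshold} for a given $L$ if it is in equilibrium
for all $t_0\le t\le L$.
To prove the latter, it suffices to show that equilibrium at $t<L$
implies equilibrium at $t+1$.

\subsection{Single Crossing}

Call a real function $a$ on $\{t,\dots,L\}$ \emph{single-crossing}
if $a(x+1)>0$ implies $a(x)>0$.
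For example, a non-increasing function is single-crossing,
and so is its product with a non-negative non-increasing function.

\begin{lemma}
\label{lem_cross}
Let $a$ be single-crossing with $\E[a(n)]\le0$.
Then $\E[\psi(n)a(n)]\le0$ for every non-negative, non-decreasing function $\psi$.
In particular, $\sum_{x=t+1}^{L}a(x)\le0$.
\end{lemma}

\begin{proof}
Let $c$ be the first point with $a(c)\le0$.
Since $a$ is positive before $c$ and non-positive from $c$ on,
$\psi(x)a(x)\le\psi(c)a(x)$ for every $x$. Now take expectations.
For the last assertion, let $\psi$ be the indicator of $x>t$.
\end{proof}

\section{Leader Election}
\label{section_le}

We first compute the value of one additional duplicate,
and then deduce the two enhancements and the bounds on $t_0$.

\subsection{Equilibrium}

Let $1\le m\le L-1$. Since $p_m(x)=p_{m-1}(x)\frac{L+1-x-m}{L-m}$, we have
\begin{align}
w_m(x)-w_{m-1}(x)
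&=\frac{p_{m-1}(x)}{L-m}
  \left[\frac{(m+1)(L+1-x-m)}{x+m}-\frac{m(L-m)}{x+m-1}\right]\notag\\
&=\frac{p_{m-1}(x)}{L-m}\cdot
  \frac{(x-1)\bigl(L+1-(m+1)(x+m)\bigr)}{(x+m-1)(x+m)}.
\label{eq_marginal}
\end{align}
To check the second equality, regard the bracket as an affine function of $L$.
Its slope is $\frac{x-1}{(x+m-1)(x+m)}$, and it vanishes at $L+1=(m+1)(x+m)$,
where both fractions equal $m(m+1)$.
The case $m=1$ reads
\begin{equation}
\label{eq_first}
(L-1)\bigl(w_1(x)-w_0(x)\bigr)=\frac{x-1}{x}\left(\frac{L+1}{x+1}-2\right).
\end{equation}

\subsection{Limited Duplication Enhancement}

\begin{theorem}
\label{thm_limited}
In Leader Election with $3\le t\le L$, if $g_1\le g_0$ then
$g_0\ge g_1\ge\dots\ge g_{L-1}$.
Hence Limited Duplications holds with one duplicate.
\end{theorem}

\begin{proof}
For $x\ge3$ we have $(x-1)(x+3)\ge x(x+1)$,
so the right side of Equation~\ref{eq_first} is
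\[
\frac{(x-1)(L-x)}{x(x+1)}+\frac1x-1\;\ge\;\frac{L-x}{x+3}+\frac1{x+3}-1 .
\]
Thus $g_1\le g_0$ implies
\begin{equation}
\label{eq_key}
\E\left[\frac{L+1-n}{n+3}\right]\le1 .
\end{equation}

Now let $2\le m\le L-1$.
Equation~\ref{eq_marginal} says that $(L-m)(w_m-w_{m-1})=\psi a$, where
\[
\psi(x)=\frac{(x-1)(x+m+1)}{(x+m-1)(x+m)},\qquad
a(x)=p_{m-1}(x)\left(\frac{L+1-x}{x+m+1}-m\right).
\]
The function $\psi$ is positive, and it is increasing because it equals
$1-\frac{m-1}{x+m-1}-\frac{m+1}{(x+m-1)(x+m)}$.
Both factors of $a$ are non-increasing and the first is non-negative,
so $a$ is single-crossing.
The binomial identity
$\sum_{x=t}^{L}\binom{L-x}{m-1}=\binom{L-t+1}{m}=\frac{L-t+1}{m}\binom{L-t}{m-1}$
gives $m\,\E[p_{m-1}(n)]=p_{m-1}(t)$.
Using $p_{m-1}(n)\le p_{m-1}(t)$, $m\ge2$ and Equation~\ref{eq_key}, we get
\[
\E[a(n)]\;\le\;p_{m-1}(t)\,\E\left[\frac{L+1-n}{n+3}\right]-p_{m-1}(t)\;\le\;0 .
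\]
By Lemma~\ref{lem_cross}, $g_m\le g_{m-1}$.
\end{proof}

\subsection{Linear Threshold Enhancement}

\begin{theorem}
\label{thm_linear}
Leader Election satisfies Linear Threshold for every $L\ge3$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm_limited}, equilibrium at $t$ is equivalent to
$\sum_{x=t}^L\bigl(w_1(x)-w_0(x)\bigr)\le0$.
The summand is single-crossing by Equation~\ref{eq_first},
so Lemma~\ref{lem_cross} carries this inequality from $t$ to $t+1$.
\end{proof}

\subsection{Threshold Bounds}

For $0<\alpha<1$ let $\lambda(\alpha)=\frac{\ln(1/\alpha)}{1-\alpha}$.
This is the mean of $1/y$ over $[\alpha,1]$, so it is strictly decreasing in $\alpha$.
Since $\lambda(0.203)=2.0006\ldots$ and $\lambda(0.204)=1.997\ldots$,
there is a unique $\tau$ with $\lambda(\tau)=2$, and $0.203<\tau<0.204$.

\begin{theorem}
\label{thm_bounds}
In Leader Election with $3\le t\le L$, one duplicate is strictly profitable
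if $t\le\tau(L+4)-3$, and the algorithm is in equilibrium if $t\ge\tau(L+1)$.
\end{theorem}

\begin{proof}
\emph{Lower bound.}
Suppose $g_1\le g_0$. Adding $1$ to both sides of Equation~\ref{eq_key} gives
\[
2\;\ge\;\E\left[\frac{L+4}{n+3}\right]
\;>\;\frac{L+4}{L-t+1}\int_{t+3}^{L+4}\frac{\mathrm{d}y}{y}
\;=\;\lambda\left(\frac{t+3}{L+4}\right),
\]
so $t>\tau(L+4)-3$.

\emph{Upper bound.}
If $t\ge\tau(L+1)$, then
\[
\E\left[\frac{L+1}{n+1}\right]
\;<\;\frac{L+1}{L-t+1}\int_{t}^{L+1}\frac{\mathrm{d}y}{y}
\;=\;\lambda\left(\frac{t}{L+1}\right)\;\le\;2 .
\]
Apply Lemma~\ref{lem_cross} with $a(x)=\frac{L+1}{x+1}-2$ and $\psi(x)=\frac{x-1}{x}$.
By Equation~\ref{eq_first} this yields $g_1\le g_0$,
and Theorem~\ref{thm_limited} gives equilibrium.
\end{proof}

\begin{corollary}
\label{cor_bounds}
In Leader Election, $|t_0-\tau L|<3$ for every $L\ge3$.
For $L\ge730$ and $3\le t\le L$, duplication is profitable when $t\le0.2L$,
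and the algorithm is in equilibrium when $t\ge0.21L$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm_bounds},
$\tau L-3<t_0\le\max\{3,\lceil\tau(L+1)\rceil\}<\tau L+3$.
For $L\ge730$ we have $0.2L\le0.203(L+4)-3$ and $0.204(L+1)\le0.21L$.
\end{proof}

\section{Knowledge Sharing}
\label{section_ks}

Lemma~\ref{lem_cross} also gives \cite[Theorem 5.1]{bsw},
which here, as there, comes down to monotonicity.

\begin{theorem}
\label{thm_ks}
Knowledge Sharing in a ring, with the payoffs of Section~\ref{section_model},
satisfies Linear Threshold for all $L\ge3$ and $k\ge1$.
\end{theorem}

\begin{proof}
For each $m$, both $p_m$ and $e_m$ are non-negative and non-increasing in $x$,
while $w_0=1/k$ is constant. Hence $w_m-w_0$ is non-increasing.
By Lemma~\ref{lem_cross}, each inequality $g_m\le g_0$ passes from $t$ to $t+1$.
\end{proof}

\section{Conclusions and Future Work}

The three parts of the Leader Election result of \cite{bsw} all follow from
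Equation~\ref{eq_marginal}.
Two of them share a single inequality, Equation~\ref{eq_key},
which both rules out further duplicates and bounds the threshold from below.
Two questions raised in \cite{bsw} lie outside this argument.

\begin{enumerate}
\item \emph{Other priors on $n$.}
The proof of Theorem~\ref{thm_limited} uses uniformity only to obtain
$m\,\E[p_{m-1}(n)]\ge p_{m-1}(t)$.
Priors that violate this inequality need a different estimate.

\item \emph{Adaptive duplication.}
A cheater that chooses $id$s during the execution may first learn some of the occupied ones.
Its chance of success is then no longer $p_m(x)$.
\end{enumerate}

\end{document}
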